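# A Coding Theorem for AmbientGAN: The Exact Sample Cost of Lossy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be learned from lossy measurements even when no single sample can be reconstructed. We determine how many more samples this takes than learning from clean data. We consider a random generator on $n$ pixels with entropy $R$ per pixel, observed through an arbitrary finite channel acting on each pixel. We prove that the sample complexity is multiplied by $e^{nE(R)+o(n)}$, where $E$ is an explicit function of the channel and the pixel histogram. Above this exponent the distribution is recovered in total variation. Below it, the dataset has vanishing information per generated image. The exponent is zero up to the mutual information of the channel. It remains finite up to a second threshold, which depends on the channel only through the linear dependencies among its rows. In particular, learning is possible through channels for which the measurement distribution does not determine the underlying one. For blocked pixels we obtain $E$ in closed form.

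## 1 Introduction

Bora, Price and Dimakis introduced AmbientGAN, which trains a generator by comparing simulated measurements of its outputs with real measurements [Bora et al. (2018)]. They observed that a measurement process can destroy information about every image and still preserve the distribution of images.

Anyone choosing between clean and lossy data then needs an exchange rate: how many lossy samples replace one clean sample? Uniqueness of the distribution does not answer this. The one finite-sample result of Bora et al. (2018), their Theorem 5.4, concerns $n$ pixels with values in a set $P$, each blocked with probability $p$. It shows that roughly $|P|^{2n}(1-p)^{-2n}$ samples suffice. That bound has no accompanying lower bound, and it does not improve when the generator has a small latent space.

We determine the exchange rate on the exponential scale. Following Shannon's treatment of codes, we study a typical generator of a given entropy. It maps $N\approx e^{nR}$ equally likely latent values to random images with a prescribed pixel histogram. Learning it from clean data takes $Ne^{o(n)}$ samples.

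**Theoretical results.** For every channel acting independently on the pixels, learning from measurements takes $Ne^{nE(R)+o(n)}$ samples. The exponent $E(R)$ is the value of an optimization problem whose size does not depend on $n$. It has two thresholds, $I\le C$.

- For $R\le I$, the mutual information of the channel, $E(R)=0$. Measurements rich enough to decode an image when the generator is known also suffice to learn the generator, at no exponential cost.
- For $I<R<C$, a typical measurement cannot be decoded even when the generator is known. The generator can still be learned, and $0<E(R)<\infty$. This is the regime that motivates AmbientGAN.
- For $R>C$, no exponential number of samples suffices.

The thresholds can be far apart. For a weak one-bit sensor, $I$ is close to zero while $C$ can be a full bit per pixel.

**Scope.** The upper bound holds for all but a vanishing fraction of generators, not for each one. The lower bound applies to the worst case as well. We do not treat measurements that couple all the pixels, such as projections.

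## 2 Related Work

Learning from lossy data has been extended to diffusion models [Daras et al. (2023)]; see Tachella & Davies (2026) for a survey. Tachella et al. (2023) give conditions for identifying a low-dimensional signal set from incomplete linear measurements, and leave sample complexity aside.

The closest work is Romanov et al. (2022), on Gaussian mixtures with random centers. They show that learning is essentially as easy as with labeled samples below the capacity of the Gaussian channel, and substantially harder above it. Viewing the unknown mixture as a random code is their idea, and our first threshold is the finite-alphabet counterpart of theirs. To our knowledge, the exact exponent above that threshold was not known for any channel, and the second threshold is new.

Population recovery is the worst-case problem for erasures and bit flips [Wigderson & Yehudayoff (2012); Moitra & Saks (2013); Polyanskiy et al. (2017)]. For erased bits, the optimal dimension-free cost of estimating each probability to within about $1/N$ is $N^{2\max(1,\,p/(1-p))}$, up to logarithmic factors [Polyanskiy et al. (2017)]. At $p=0.95$, a value used in the AmbientGAN experiments, this is $N^{38}$. Corollary 5.3 shows that a typical binary generator needs fewer than $N^{3.17}$ samples, whatever its rate.

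One branch of our lower bound is the soft-covering estimate of Hayashi (2006); exact soft-covering exponents are due to Parizi et al. (2017). That estimate alone gives the wrong answer at high rates, where a spectral branch takes over. The resulting curve resembles the random-coding and expurgated bounds of Gallager (1965), but here the upper and lower bounds meet. The threshold $C$ is an entropy of a convex corner in the sense of Csiszár et al. (1990). Our use of a few pixels to separate an image from its competitors is related to the partial identification of Wigderson & Yehudayoff (2012).

## 3 Notation and our approach

Logarithms are natural. Pixels take values in a finite set $P$. Let $Q$ be a distribution on $P$ with positive rational entries and entropy $H$. We let $n\to\infty$ through values for which $nQ$ is integral. Let $T\subset P^n$ be the set of images with histogram $Q$, so that $|T|=e^{nH+o(n)}$. The letter $X$ denotes a uniform element of $T$.

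Fix $0<R<H$ and let $N=\lceil e^{nR}\rceil$. The generator is a map $G:[N]\to T$ whose values are independent and uniform. The real distribution $p_x^r$ is the law of $G(Z)$, given $G$, for $Z$ uniform on $[N]$.

A channel $W(b|a)$ maps each pixel $a\in P$ independently to a measurement $b$ in a finite set $\mathcal Y$. We assume that every $b$ can occur and that the rows $W(\cdot|a)$ are distinct. Pixel values with equal rows can never be distinguished and should be merged. We write $W_x$ for the law of the measurement of an image $x$, and $W_xf$ for the expectation of $f$ under it. Set

$$p_y^r=\frac1N\sum_{j=1}^N W_{G(j)},\qquad \bar p=\mathbb E\,W_X .$$

The learner knows $Q$, $W$ and $N$. It receives $s$ IID samples $Y_1,\dots,Y_s$ from $p_y^r$ and outputs a distribution $p_x^g$.

Our approach is to build a discriminator $f$ for each candidate image $x$, normalized by $W_xf=1$. If the generator can produce $x$, this raises the mean of $f$ by $1/N$. Two effects can hide the increase. The first is sampling noise. The second is interference from the other $N-1$ unknown images, which more samples do not remove. The exponent records the cost of overcoming both.

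## 4 Measurement Models

The results apply to every channel as above. Here are some examples.

**Block-Pixels:** each pixel is replaced by $0$ with probability $p$. The value $0$ may or may not belong to $P$.

**Noise+Quantize:** independent noise, possibly depending on the signal, is added to each pixel, and the result is quantized.

**One-Bit:** a pixel of value $a$ is reported as $1$ with probability $\pi_a$ and as $0$ otherwise, where the $\pi_a$ are distinct. This models a single-photon detector.

**Tile-wise measurements:** a "pixel" may stand for a tile of fixed size, so random masking, shuffling or blurring inside each tile is allowed.

## 5 Theoretical Results

Let $\mathcal U$ be the set of positive functions $u$ on $P$ with $\sum_aQ(a)\log u(a)=0$. For $u,v\in\mathcal U$, define

$$q_u(b)=\sum_aQ(a)u(a)W(b|a),\qquad w_a=\left(\frac{W(b|a)}{\sqrt{q_u(b)}}\right)_{b\in\mathcal Y},\qquad \rho_{u,v}=\sum_aQ(a)v(a)\,w_aw_a^\top .$$

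For $\lambda\ge0$, let

$$\Lambda_u(\lambda)=\sum_aQ(a)\log\sum_bW(b|a)^{1+\lambda}q_u(b)^{-\lambda},$$

$$\psi_u(\lambda)=\begin{cases}\Lambda_u(\lambda),&0\le\lambda\le1,\\[2pt] \displaystyle\inf_{v\in\mathcal U}\ \lambda\log\operatorname{tr}\rho_{u,v}^{1/\lambda},&\lambda\ge1.\end{cases}$$

The two branches agree at $\lambda=1$ by the AM–GM inequality. The exponent is

$$E(R)=\inf_{u\in\mathcal U}E_u(R),\qquad E_u(R)=\sup_{\lambda\ge0}\big(\lambda R-\psi_u(\lambda)\big).$$

Let $I$ be the mutual information of $W$ with input $Q$. Call $B\subset P$ *independent* if the rows $W(\cdot|a)$, $a\in B$, are linearly independent. Define

$$C=\min\Big\{\sum_aQ(a)\log\frac1{c(a)}\ :\ c>0,\ \ \sum_{a\in B}c(a)\le1\text{ for every independent }B\Big\}.$$

**Theorem 5.1.** Let $0<R<H$ with $R\ne C$, and let $s=\lceil Ne^{nS}\rceil$ for a real number $S$.

(a) If $S>E(R)$, there is a learner with $\mathbb E\,d_{TV}(p_x^g,p_x^r)\to0$.

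(b) If $S<E(R)$, then $I(G;Y_1,\dots,Y_s)\le Ne^{-\epsilon n}$ for some $\epsilon>0$ and all large $n$. Every learner has $\mathbb E\,d_{TV}(p_x^g,p_x^r)\to1$.

The proofs are in Appendix A. The next theorem locates the three regimes.

**Theorem 5.2.** (a) $E(R)=0$ if and only if $R\le I$. (b) $E(R)<\infty$ if and only if $R\le C$. (c) $E$ is continuous on $(0,C)$.

If the rows of $W$ are linearly independent, then $C=H$, so every rate is learnable. Block-Pixels is such a channel. Write $h_d(\delta)=\delta\log(d-1)-\delta\log\delta-(1-\delta)\log(1-\delta)$ for $0\le\delta\le1-1/d$.

**Corollary 5.3.** Consider Block-Pixels with $0<p<1$ and $Q$ uniform on $d\ge2$ nonzero values. Put $\kappa=1-p$, $\bar R=R/\log d$, and

$$R_1=\frac{\kappa d\log d}{p+\kappa d},\qquad R_2=h_d\Big(\frac{\kappa(d-1)}{p+\kappa d}\Big).$$

Then

$$E(R)=\begin{cases}0,&R\le\kappa\log d,\\ \bar R\log\frac{\bar R}{\kappa}+(1-\bar R)\log\frac{1-\bar R}{p},&\kappa\log d\le R\le R_1,\\ R-\log(p+\kappa d),&R_1\le R\le R_2,\\ h_d^{-1}(R)\log\frac1\kappa,&R_2\le R<\log d.\end{cases}$$

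In the second range, it is optimal to wait for the rare samples in which enough pixels survive. In the third, it is better to add up weak evidence from samples that cannot be decoded. In the fourth, there are too few well-measured statistics to separate $N$ images, and the learner must estimate correlations among larger sets of pixels.

**Corollary 5.4.** For One-Bit measurements with $\max_aQ(a)\le1/2$, we have $C=\log2$, however close the $\pi_a$ are to each other.

When $|P|>2$, different image distributions can have the same One-Bit measurement distribution. So the uniqueness property on which Bora et al. (2018) base their guarantees need not hold for all distributions in order for typical generators to be learnable.

The main step toward Theorem 5.1(a) is the construction of the discriminators.

**Lemma 5.5.** Let $R<C$, $S>E(R)$ and $t=e^{nS}$. There is an $\epsilon>0$ with the following property. For every fixed $K$, all large $n$, every $x\in T$ and every $J\subset[n]$ with $|J|\le K$, there is a function $f=f_{x,J}$ on $\mathcal Y^n$ that ignores the coordinates in $J$ and satisfies:

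1. $W_xf=1$;
2. $N\,\mathbb E(W_Xf)^2\le e^{-n\epsilon}$;
3. each of $\|f\|_\infty$, $\ \max_{x'\in T}W_{x'}(f^2)$ and $N\,\mathbb E\,W_X(f^2)$ is at most $te^{-n\epsilon}$.

Property 2 controls interference, and property 3 controls sampling noise.

## 6 Conclusion

For typical generators and pixelwise measurements, the cost of lossy data has an exact exponent. Mutual information decides when this cost vanishes, and the linear dependencies of the channel decide when it is finite. It remains open to find the exponent for measurements that couple distant pixels, and to decide whether gradient-based training attains it.

## Appendix A

### A.1 Preliminaries

We write $\mathrm{poly}$ for a factor $n^{O(1)}$ that does not depend on $u$, $v$ or $\lambda$. Besides standard concentration inequalities, we use two facts.

- **Majorization** [Bhatia (1997), Chapter II]. If, for every $k$, the product of the $k$ largest singular values of $B$ is at most that of $B'$, then $\sum_j s_j(B)^\alpha\le\sum_js_j(B')^\alpha$ for all $\alpha>0$.
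- **The permanent inequality** [Gurvits (2008)]. A nonnegative $n\times n$ matrix $A$ satisfies $\operatorname{per}A\ge\frac{n!}{n^n}\inf\prod_i\sum_jA_{ij}z_j$, where the infimum is over $z>0$ with $\prod_jz_j=1$.

Fix $u$, and write $q=q_u$. For $M\subset[n]$, let $q^M$ be the product measure on $\mathcal Y^M$; it need not have mass one. Let

$$L_x(y)=\prod_{i\in M}\frac{W(y_i|x_i)}{q(y_i)}.$$

We take $M=[n]$ unless stated otherwise. For a word $z$, let $w_z=\bigotimes_iw_{z_i}$. If $f$ depends only on $y_M$ and $\hat f=f\sqrt{q^M}$, then $W_xf=\langle w_{x_M},\hat f\rangle$ and $q^M(f^2)=|\hat f|^2$.

Every $x\in T$ satisfies $\prod_iu(x_i)=\prod_iv(x_i)=1$ and $\mathbb P(X=x)\le(n+1)^{|P|}Q^n(x)$. Also, $q(b)\ge Q(a)u(a)W(b|a)$. Therefore

$$\bar p\le\mathrm{poly}\cdot q^n,\qquad \Sigma:=\mathbb E\,w_Xw_X^\top\preceq\mathrm{poly}\cdot\rho_{u,v}^{\otimes n},\qquad L_x\le e^{nH}.\tag{1}$$

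For fixed $u$ and $|M|=n-o(n)$, it follows that the marginal of $\bar p$ on $M$ is at most $e^{o(n)}q^M$.

Define

$$F_u(r)=\sup_{\lambda\ge0}\big(\lambda r-\Lambda_u(\lambda)\big),\qquad r_u=\sum_aQ(a)\max_b\log\frac{W(b|a)}{q(b)}.$$

Then $F_u(r)=\infty$ for $r>r_u$. Under $W_x$, the variable $\log L_x$ is a sum of independent bounded terms. For $M=[n]$, Chernoff's bound gives

$$W_x(L_x>e^{nr})\le e^{-nF_u(r)}.\tag{2}$$

For fixed $u$, $r<r_u$ and $|M|=n-o(n)$, Cramér's theorem shows that this probability equals $e^{-nF_u(r)+o(n)}$, uniformly in $x\in T$.

**Lemma A.1.** Fix $u$ and $r<r_u$, and let $|M|=n-o(n)$. For $x\in T$, set $A=\{L_x>e^{nr}\}$ and $f=\mathbb I_A/W_x(A)$. Then $W_xf=1$, and

$$\|f\|_\infty\le e^{nF_u(r)+o(n)},\quad q^M(f)\le e^{-nr},\quad \max_{x'\in T}W_{x'}f\le e^{o(n)},\quad \mathbb E(W_Xf)^2\le e^{-nr+o(n)}.$$

*Proof.* The first bound is Cramér's theorem. The second follows from $W_x(A)\ge e^{nr}q^M(A)$. For the third,

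$$W_{x'}(A)\le e^{nr}q^M(A)+W_{x'}(L_{x'}>e^{nr})\le e^{o(n)}W_x(A).$$

The fourth follows from the third and $\mathbb E\,W_Xf\le e^{o(n)}q^M(f)$. □

**Lemma A.2.** $E_u(r)\le F_u(r)$ for all $u$ and $r$.

*Proof.* We must show that $\lambda r-\psi_u(\lambda)\le F_u(r)$ for $\lambda>1$. Since $F_u$ is nondecreasing and is infinite beyond $r_u$, it suffices to treat $r<r_u$.

Let $t=e^{nF_u(r)}$, and take $f$ from Lemma A.1 with $M=[n]$. Then $\hat f^\top(\Sigma+t^{-1})\hat f\le e^{-nr+o(n)}$ and $\langle w_x,\hat f\rangle=1$. By Cauchy–Schwarz, $w_x^\top(\Sigma+t^{-1})^{-1}w_x\ge e^{nr-o(n)}$. Average this over $x\in T$. Using $z/(1+z)\le z^{1/\lambda}$ and (1), we get

$$e^{nr-o(n)}\le\operatorname{tr}\,\Sigma(\Sigma+t^{-1})^{-1}\le\mathrm{poly}\cdot t^{1/\lambda}\big(\operatorname{tr}\rho_{u,v}^{1/\lambda}\big)^n.$$

Take logarithms, divide by $n$, let $n\to\infty$, and minimize over $v$. □

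### A.2 Proof of Theorem 5.2

**(a)** Taking $\lambda=0$ shows that $E\ge0$. For $u\equiv1$, Jensen's inequality gives $\Lambda_1(\lambda)\ge\lambda I$. So for $R\le I$, Lemma A.2 gives $E(R)\le F_1(R)=0$.

For the converse, draw $(a,b)$ from $Q(a)W(b|a)$ and put $\iota=\log\big(W(b|a)u(a)/q_u(b)\big)$. Then $\Lambda_u(\lambda)=\mathbb E\log\mathbb E[e^{\lambda\iota}\mid a]$ and $\iota\le\log(1/Q(a))$. Since $q_u(b)/q_1(b)=\mathbb E[u(a)\mid b]$, Jensen's inequality gives $\mathbb E\iota\le I$.

Let $w_*$ be the least positive value of $Q(a)W(b|a)$. Replace $\iota$ by $\max(\iota,-H/w_*)$. If this changes $\iota$, the new mean is at most $H-H=0$. In either case the mean is at most $I$, and the variable is now bounded independently of $u$. Hoeffding's lemma yields $\Lambda_u(\lambda)\le\lambda I+O(\lambda^2)$, uniformly in $u$. A small $\lambda$ then shows that $E(R)>0$ for $R>I$.

**(b)** Let $c$ be a positive function on $P$. Go through $P$ in decreasing order of $c$, keeping each element whose row is independent of those already kept. The resulting set $\{a_1,a_2,\dots\}$ maximizes $c(B)=\sum_{a\in B}c(a)$ over independent sets $B$.

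The $j$th eigenvalue of $\sum_ac(a)^\lambda w_aw_a^\top$ is within a constant factor of $c(a_j)^\lambda$. For the upper bound, the terms with $w_a\in\operatorname{span}(w_{a_1},\dots,w_{a_{j-1}})$ have total rank at most $j-1$, and all other terms have $c(a)\le c(a_j)$. For the lower bound, the matrix dominates $c(a_j)^\lambda\sum_{i\le j}w_{a_i}w_{a_i}^\top$. The constants do not depend on $c$ or $\lambda$, and they are uniform for $u$ in a compact set.

Write $Qv$ as a multiple of $c^\lambda$. For $\lambda\ge1$, we obtain

$$\psi_u(\lambda)=\lambda\inf_{c>0}\Big[\log\max_Bc(B)-\sum_aQ(a)\log c(a)\Big]+O(1)=\lambda C+O(1).\tag{3}$$

Hence, for every $u$, $E_u(R)$ is finite exactly when $R\le C$.

**(c)** Each $E_u$ is convex and nonnegative. By (3), these functions are uniformly bounded on $[0,C]$ when $u$ ranges over a compact set. Their infimum over that set is therefore continuous on $(0,C)$. We show that $E$ is a uniform limit of such infima.

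Put $\zeta(a,b)=u(a)/q_u(b)$, which is unchanged by rescaling $u$. We have

$$\Lambda_u(\lambda)=\sum_aQ(a)\log\sum_bW(b|a)^{1+\lambda}\zeta(a,b)^\lambda.$$

After substituting $uv$ for $v$, the second branch of $\psi_u$ becomes $\inf_v\lambda\log\sum_js_j(B)^{2/\lambda}$, where $B_{ab}=W(b|a)\sqrt{Q(a)v(a)\zeta(a,b)}$. In both expressions, multiplying the values of $q_u$ by factors in $[e^{-\eta},e^\eta]$ changes $\psi_u(\lambda)$ by at most $\eta$.

Fix a large $g$. Suppose that $P=P_1\cup P_2$ with $\min_{P_1}u/\max_{P_2}u>e^g$. Multiply $u$ on $P_2$ by the number $z^2>1$ that reduces this ratio to $e^g$. Let $\mathcal Y_1$ be the set of outputs reachable from $P_1$. Both before and after the change, $q_u$ on $\mathcal Y_1$ is within a factor $1+O(e^{-g})$ of the contribution from $P_1$. Replace it there by that contribution.

On the support of $W$, the change now multiplies $\zeta$ by $z^2$ on $P_2\times\mathcal Y_1$ and does nothing else. This cannot decrease $\Lambda_u$. It turns $B=B(1)$ into

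$$B(z)=\begin{pmatrix}B_{11}&0\\ zB_{21}&B_{22}\end{pmatrix}.$$

For complex $z$, the singular values of $B(z)$ depend only on $|z|$. The product of the $k$ largest is the norm of the $k$th exterior power of $B(z)$, a matrix polynomial in $z$. By the maximum principle, this product is nondecreasing in $|z|$. By majorization, the second branch cannot decrease either.

Thus the change lowers $\psi_u$ by at most $O(e^{-g})$, uniformly in $u$ and $\lambda$. After at most $|P|$ such changes, consecutive sorted values of $u$ have ratio at most $e^g$. The elements of $\mathcal U$ with this property form a compact set. Letting $g\to\infty$ completes the proof. □

### A.3 Proof of Lemma 5.5

We first construct a discriminator with small second moments, and then truncate it.

**Lemma A.3.** Fix $u$, $K$, $R'>0$ and $S'>E_u(R')$, and let $t'=e^{nS'}$. For $x\in T$ and $|J|\le K$, there are a set $M\subset[n]\setminus J$ of size $n-o(n)$ and a function $f$ of $y_M$ such that

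$$W_xf=1,\qquad \mathbb E(W_Xf)^2+q^M(f^2)/t'\le e^{-nR'+o(n)}.$$

The error terms are uniform in $x$ and $J$.

*Proof.* It suffices to prove this with $O(\gamma)n$ in place of $o(n)$, for each small $\gamma>0$ and all large $n$, with implied constants independent of $\gamma$.

*Choice of weights.* For $\alpha\in(0,1]$ and $l\in\mathbb R^P$, let

$$\rho_l=\sum_aQ(a)e^{l(a)}w_aw_a^\top,\qquad \Phi(\alpha,l)=\alpha S'+\log\operatorname{tr}\rho_l^\alpha-\alpha\langle Q,l\rangle.$$

The function $\Phi$ is smooth, because $\rho_l$ is positive definite on the fixed span of the $w_a$. It is unchanged by adding a constant to $l$. The hypothesis, with $\lambda=1/\alpha$, gives $\Phi\ge R'$.

For $\eta>0$, the function $\Phi+\gamma\log(1/\alpha)+\eta|l|^2$ therefore has a minimizer $(\alpha,l)$. As $\eta\to0$, its minimum decreases to $\inf(\Phi+\gamma\log(1/\alpha))$. Hence $\eta|l|^2\to0$, and $\alpha$ stays bounded away from zero.

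Let $\sigma_j$ be the nonzero eigenvalues of $\rho_l$. Let $\phi_j\in\mathbb R^P$ be the corresponding orthonormal left singular vectors of the matrix with rows $\sqrt{Q(a)e^{l(a)}}\,w_a^\top$. Define two probability vectors,

$$\omega_j=\sigma_j^\alpha/\operatorname{tr}\rho_l^\alpha,\qquad \pi(a)=\sum_j\omega_j\phi_j(a)^2.$$

Stationarity in $l$ reads $\alpha(\pi-Q)=-2\eta l$. It follows that $\|\pi-Q\|_1(1+\|l\|_\infty)\to0$. Shift $l$ so that $\langle Q,l\rangle=0$, which changes neither $\omega$ nor $\pi$. Fix $\eta$ small enough that some $\delta$ satisfies

$$\|\pi-Q\|_1<\delta,\qquad \delta(1+\|l\|_\infty)\le\gamma.$$

Let $\Delta=\partial_\alpha\Phi=S'+\sum_j\omega_j\log\sigma_j$. Optimality in $\alpha$ gives $\Delta=\gamma/\alpha$ if $\alpha<1$, and $\Delta\le\gamma$ if $\alpha=1$. The entropy of $\omega$ is $H(\omega)=\Phi-\alpha\Delta$. In both cases,

$$H(\omega)+\min(0,\Delta)\ge R'-\gamma.\tag{4}$$

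*Choice of coordinates.* Let $m=\lfloor(1-2\delta/\min Q)n\rfloor$. For $z\in P^m$, put

$$\mu(z)=\prod_iQ(z_i)e^{l(z_i)},\qquad h(z)=w_z^\top(\rho_l^{\otimes m}+1/t')^{-1}w_z.$$

Extend $\sigma,\phi,\omega$ multiplicatively to multi-indices $\mathbf j$ of length $m$. The singular value decomposition gives

$$\mu(z)h(z)=\sum_{\mathbf j}\frac{t'\sigma_{\mathbf j}}{1+t'\sigma_{\mathbf j}}\,\phi_{\mathbf j}(z)^2.$$

Let $T'$ be the set of $z$ whose histogram is within $\delta$ of $Q$ in $\ell_1$. The weights $\omega_{\mathbf j}\phi_{\mathbf j}(z)^2$ form a product probability measure on pairs $(\mathbf j,z)$. By the law of large numbers, at least half of its mass satisfies

$$z\in T',\qquad \omega_{\mathbf j}=e^{-mH(\omega)+o(n)},\qquad t'\sigma_{\mathbf j}\ge e^{m\Delta-o(n)}.$$

The last inequality uses $S'>0$. Summing over these pairs and applying (4) gives

$$\sum_{z\in T'}\mu(z)h(z)\ge e^{m(R'-\gamma)-o(n)}.$$

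On the other hand, $\sum_{z\in T'}\mu(z)\le e^{m\gamma}$. So some $z\in T'$ has $h(z)\ge e^{n(R'-O(\gamma))}$.

By the choice of $m$, each value $a$ occurs in $z$ at most $n(Q(a)-\delta)\le nQ(a)-K$ times. We can therefore choose $M\subset[n]\setminus J$ so that $x_M$ is a permutation of $z$. Since $h$ is permutation invariant, we may assume that $x_M=z$.

*The discriminator.* Define $f$ by $\hat f=(\rho_l^{\otimes m}+1/t')^{-1}w_z/h(z)$. Then $W_xf=1$, and

$$\hat f^\top\rho_l^{\otimes m}\hat f+q^M(f^2)/t'=1/h(z).$$

The histogram of $X_M$ is always within $O(\delta)$ of $Q$. So each possible value $z'$ of $X_M$ has probability at most $\mathrm{poly}\cdot Q^m(z')\le e^{O(\gamma)n}\mu(z')$. Hence $\mathbb E(W_Xf)^2\le e^{O(\gamma)n}\hat f^\top\rho_l^{\otimes m}\hat f$, which proves the claim. □

We now prove Lemma 5.5. Choose $u$ with $E_u(R)<S$. The function $E_u$ is convex and finite up to $C$, so it is continuous at $R$. Choose $R<r<R'$ with $r\ne r_u$, and $S'$ with $E_u(R')<S'<S$.

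*Case 1: $F_u(r)<S$.* Then $r<r_u$. Take $f$ from Lemma A.1 with $M=[n]\setminus J$. Since $f^2\le\|f\|_\infty f$, all three properties hold for any $\epsilon<\min(r-R,\ S-F_u(r))$.

*Case 2: $F_u(r)\ge S$.* Some $\lambda$ has $\lambda r-\Lambda_u(\lambda)>S'$. Since $E_u(r)<S'$, this $\lambda$ exceeds $1$. Take $M$ and $f$ from Lemma A.3. Write $\beta=e^{-nR'+o(n)}$ for the bound there, and $\Gamma=e^{nr}$. For all $x'\in T$ and large $n$,

$$q^M\big(L_{x'}^2\,\mathbb I(L_{x'}>\Gamma)\big)\le\Gamma^{1-\lambda}e^{n\Lambda_u(\lambda)+o(n)}\le\Gamma/t'.\tag{5}$$

Split $f=f_0+f_1$, where $f_0=f\,\mathbb I(|f|\le t')$. Then $q^M(|f_1|)\le q^M(f^2)/t'\le\beta$. Separate the events $L_{x'}\le\Gamma$ and $L_{x'}>\Gamma$, and use Cauchy–Schwarz and (5) on the second. This gives

$$W_{x'}|f_1|\le\Gamma\beta+\sqrt{\Gamma\beta}=o(1).$$

It follows that $W_xf_0=1+o(1)$ and $\mathbb E(W_Xf_1)^2\le\mathbb E\,W_X|f_1|\le e^{o(n)}\beta$. Consequently $\mathbb E(W_Xf_0)^2\le e^{o(n)}\beta$.

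By (5), $W_{x'}(L_{x'}>\Gamma)\le1/t'$. Therefore

$$W_{x'}(f_0^2)\le\Gamma\beta t'+t'\le2t',\qquad N\,\mathbb E\,W_X(f_0^2)\le e^{o(n)}N\beta t'\le t'.$$

So $f_0/W_xf_0$ has all three properties for any $\epsilon<\min(R'-R,\ S-S')$. In neither case does $\epsilon$ depend on $K$. □

### A.4 Proof of Theorem 5.1(a)

Since $E(R)<\infty$ and $R\ne C$, we have $R<C$. Take $\epsilon$ from Lemma 5.5, and set $\tau=e^{-n\epsilon/4}$ and $K=\lceil4\log|P|/\epsilon\rceil$.

**The learner.** For $x\in T$, $|J|\le K$ and $b\in\mathcal Y^J$, let $D(y)=f_{x,J}(y)\,\mathbb I(y_J=b)$. Because $f_{x,J}$ ignores the coordinates in $J$,

$$W_{x'}D=(W_{x'}f_{x,J})\,W^J(b|x'_J),$$

where $W^J$ is the product channel on $J$. Compute

$$V(x,J,b)=\frac Ns\sum_{i=1}^sD(Y_i)-N\,\mathbb E\,W_XD.$$

Accept $x$ if $|V(x,J,b)-W^J(b|x_J)|\le1/n$ for all $J$ and $b$. Output the uniform distribution on the accepted images.

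**Few images interfere with any candidate.** Let

$$\mathcal N(x)=\{j\in[N]:|W_{G(j)}f_{x,J}|>\tau\text{ for some }J\text{ with }|J|\le K\}.$$

For fixed $x$, the indices belong to $\mathcal N(x)$ independently. By property 2, $\mathbb E|\mathcal N(x)|\le\mathrm{poly}\cdot e^{-n\epsilon/2}$. Thus

$$\mathbb P(|\mathcal N(x)|>K)\le(\mathbb E|\mathcal N(x)|)^{K+1}\le\mathrm{poly}\cdot|P|^{-2n}.$$

With probability $1-o(1)$, every $x\in T$ has $|\mathcal N(x)|\le K$.

**The remaining terms concentrate.** Fix $(x,J,b)$. The variables $(W_{G(j)}D)\,\mathbb I(j\notin\mathcal N(x))$ are independent and bounded by $\tau$, and their total variance is at most $e^{-n\epsilon}$. By Cauchy–Schwarz, their total mean differs from $N\,\mathbb E\,W_XD$ by at most

$$\big(N\,\mathbb E(W_XD)^2\cdot\mathbb E|\mathcal N(x)|\big)^{1/2}\le\tau.$$

By Bernstein's inequality, their sum is within $O(n\tau)$ of $N\,\mathbb E\,W_XD$, except with probability $|P|^{-2n}$.

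By property 3 and Chernoff's bound, $\sum_jW_{G(j)}(D^2)\le O(n)\,te^{-n\epsilon}$, again except with probability $|P|^{-2n}$. Condition on such a $G$. The sum $\frac Ns\sum_iD(Y_i)$ has mean $\sum_jW_{G(j)}D$. Its terms are bounded by $e^{-n\epsilon}$, and its variance is $O(n)e^{-n\epsilon}$. So it is within $\tau$ of its mean, except with superexponentially small probability.

There are at most $\mathrm{poly}\cdot|P|^n$ triples $(x,J,b)$. With probability $1-o(1)$, all of them satisfy

$$V(x,J,b)=\sum_{j\in\mathcal N(x)}(W_{G(j)}f_{x,J})\,W^J(b|G(j)_J)+O(n\tau).\tag{6}$$

**Most true images are accepted.** By property 1, $j\in\mathcal N(G(j))$. Conditioning on $G(j)$ shows that $\mathcal N(G(j))=\{j\}$ with probability $1-o(1)$. So, with probability $1-o(1)$, this holds for $N-o(N)$ indices. The images of these indices are distinct, and by (6) they are accepted.

**Few false images are accepted.** Let $x$ be outside the range of $G$. Suppose that at most one index $j$ has $G(j)$ within Hamming distance $K$ of $x$. Starting with the closest image, we can then choose distinct coordinates $i_j$, for $j\in\mathcal N(x)$, such that $G(j)_{i_j}\ne x_{i_j}$. Let $J$ be the set of these coordinates; it may be empty.

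Two distinct probability vectors are linearly independent. So there are functions $\varphi_j$ on $\mathcal Y$, bounded in terms of $W$ alone, with mean $1$ under $W(\cdot|x_{i_j})$ and mean $0$ under $W(\cdot|G(j)_{i_j})$. Consider

$$\sum_{b\in\mathcal Y^J}V(x,J,b)\prod_{j\in\mathcal N(x)}\varphi_j(b_{i_j}).$$

Each term of the sum in (6) contributes zero, so this quantity is $O(n\tau)$. If $x$ were accepted, it would be $1+O(1/n)$. Hence $x$ is rejected.

The expected number of $x\in T$ within distance $K$ of $G(j)$ for two different indices $j$ is at most $\mathrm{poly}\cdot N^2/|T|$. This is $o(N)$, because $R<H$. So, with probability $1-o(1)$, the accepted set consists of $N-o(N)$ true images and $o(N)$ others. This proves part (a). □

### A.5 Proof of Theorem 5.1(b)

We may assume that $S>-R$, since additional samples only help. Let $t=e^{nS}$, so that $s\le2Nt$. By Theorem 5.2, there are $0<r<R$ and $\epsilon>0$ with $E(r)>S+\epsilon$. Put $\Gamma=e^{nr}$, and abbreviate $p_y^r$ to $\nu$.

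Replace the dataset by one of size $\mathrm{Poisson}(2s)$. Its size is at least $s$ with probability at least $1/2$, so it has at least half as much information about $G$. Given $G$, the counts of the measurements $y$ are independent Poisson variables with means $2s\,\nu(y)$.

Partition $\mathcal Y^n$ into classes $\Omega$ according to histogram. There are polynomially many classes. Let $I_\Omega$ be the mutual information between $G$ and the counts in $\Omega$. By conditional independence, the total information is at most $\sum_\Omega I_\Omega$. We will show that

$$I_\Omega\le\mathrm{poly}\cdot(Ne^{-n\epsilon}+\Gamma).\tag{7}$$

The function $\bar p$ is constant on $\Omega$, and we may assume that it is positive there.

**A product reference measure.** Fix $x\in T$ and $y\in\Omega$, and let $A_{ij}=W(y_i|x_j)$. Then $\bar p(y)=\operatorname{per}A/n!$. Given $z>0$ with $\prod_jz_j=1$, let $u'(a)$ be the average of $z_j$ over $\{j:x_j=a\}$. Then $\frac1n\sum_jA_{ij}z_j=q_{u'}(y_i)$. By AM–GM, $\sum_aQ(a)\log u'(a)\ge0$, so $u'$ dominates an element of $\mathcal U$. The permanent inequality now gives

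$$\bar p(y)\ge\inf_{u\in\mathcal U}q_u^n(y).$$

Choose $u$ so that $q=q_u$ satisfies $q^n\le2\bar p$ on $\Omega$. Then choose $\lambda$ with

$$\lambda r-\psi_u(\lambda)>S+\epsilon.\tag{8}$$

These choices depend on $n$ and $\Omega$. All the estimates below are uniform in them.

**The soft-covering bound.** Compare the counts with independent Poisson variables of means $2s\,\bar p(y)$. By symmetry, Jensen's inequality over $G(2),\dots,G(N)$, and the bound $L_X\le e^{nH}$,

$$\begin{aligned}I_\Omega&\le2s\sum_{y\in\Omega}\mathbb E\,\nu(y)\log\frac{\nu(y)}{\bar p(y)}\le2s\sum_{y\in\Omega}\mathbb E\,W_X(y)\log\Big(1+\frac{W_X(y)}{N\bar p(y)}\Big)\\&\le O(n)\,s\sum_{y\in\Omega}\mathbb E\,W_X(y)\min\big(1,L_X(y)/N\big).\end{aligned}\tag{9}$$

If $\lambda\le1$, then $\min(1,z)\le z^\lambda$ bounds this by $O(n)\,sN^{-\lambda}e^{n\Lambda_u(\lambda)}$, and (8) gives (7). If $\bar p(\Omega)\le2e^{-n(S+\epsilon)}$, then (9) gives (7) directly. So assume from now on that $\lambda>1$ and $\bar p(\Omega)>2e^{-n(S+\epsilon)}$.

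**The measurement probabilities are rarely small.** By Lemma A.2, (8) and (2), every $x\in T$ has

$$W_x(L_x>\Gamma)\le e^{-n(S+\epsilon)}<\bar p(\Omega)/2.$$

By permutation symmetry, each $y\in\Omega$ therefore satisfies $\mathbb E[W_X(y)\,\mathbb I(L_X(y)\le\Gamma)]\ge\bar p(y)/2$. The variable inside this expectation lies in $[0,2\Gamma\bar p(y)]$. Chernoff's lower-tail bound gives

$$\mathbb P\big(\nu(y)<\bar p(y)/4\big)\le\exp\big(-N/(32\Gamma)\big).\tag{10}$$

**A short description of the measurement distribution.** By (8), some $v$ satisfies $t^{1/\lambda}(\operatorname{tr}\rho_{u,v}^{1/\lambda})^n\le\Gamma$. The eigenvalues $\sigma$ of $\rho_{u,v}^{\otimes n}$ thus obey

$$\sum_\sigma\min(1,t\sigma)\le\Gamma.$$

Let $\Pi$ be the projection onto the eigenspaces with $t\sigma>1$. Its rank is at most $\Gamma$.

Put $\xi=\nu/\sqrt{q^n}=\frac1N\sum_jw_{G(j)}$. By (1), $|\xi|^2\le e^{nH}$, and the covariance of $\xi$ is at most $\mathrm{poly}\cdot\rho_{u,v}^{\otimes n}/N$. Hence

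$$\mathbb E\,|(1-\Pi)(\xi-\mathbb E\xi)|^2\le\mathrm{poly}\cdot\Gamma/s.$$

Let $\Xi$ be $\Pi\xi$ rounded to an $s^{-1/2}$-net of the ball of radius $e^{nH/2}$ in the range of $\Pi$. Then $\Xi$ is a function of $G$ with entropy $O(n\Gamma)$. The vector $\hat\nu=\sqrt{q^n}\,\big(\Xi+(1-\Pi)\mathbb E\xi\big)$ depends only on $\Xi$, and

$$\mathbb E\sum_y\frac{(\nu(y)-\hat\nu(y))^2}{q^n(y)}\le\mathrm{poly}\cdot\Gamma/s.\tag{11}$$

On $\Omega$, let $\tilde\nu=\max(\hat\nu,\bar p/4)$. Then $\tilde\nu\ge\bar p/4\ge q^n/8$, and

$$|\nu-\tilde\nu|\le|\nu-\hat\nu|+\tfrac14\bar p\;\mathbb I(\nu<\bar p/4).$$

Given $\Xi$, compare the counts with Poisson variables of means $2s\,\tilde\nu(y)$. The KL divergence of $\mathrm{Poisson}(a)$ from $\mathrm{Poisson}(b)$ is at most $(a-b)^2/b$. Using (10) and (11), we obtain

$$I_\Omega\le H(\Xi)+2s\,\mathbb E\sum_{y\in\Omega}\frac{(\nu(y)-\tilde\nu(y))^2}{\tilde\nu(y)}\le\mathrm{poly}\cdot\Gamma.$$

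This proves (7). Since $r<R$, the information bound in the theorem follows after decreasing $\epsilon$.

**Total variation.** The images $G(j)$ are independent and play symmetric roles. So each satisfies $I(G(j);Y_1,\dots,Y_s)\le e^{-\epsilon n}$. For any learner,

$$1-d_{TV}(p_x^g,p_x^r)\le\frac1N\sum_j\min\big(1,Np_x^g(G(j))\big).$$

If $G(j)$ were independent of $p_x^g$, the $j$th term of the sum would have mean at most $N/|T|$. By Pinsker's inequality, its actual mean is at most $N/|T|+e^{-\epsilon n/2}$, which tends to zero. □

### A.6 Proofs of Corollaries 5.3 and 5.4

For Block-Pixels, write $\bar u=\sum_aQ(a)u(a)$. For $\lambda\le1$, Jensen's inequality gives

$$\Lambda_u(\lambda)=\frac1d\sum_a\log\big(\kappa d^\lambda+p\,(u(a)/\bar u)^\lambda\big)\le\log(\kappa d^\lambda+p),$$

with equality at $u\equiv1$.

For $\lambda\ge1$, take $v=u$. The Gram matrix of the vectors $\sqrt{Q(a)u(a)}\,w_a$ is $\kappa\,\mathrm{Id}+p\,ee^\top$, where $e$ is the unit vector with entries $\sqrt{Q(a)u(a)/\bar u}$. Its eigenvalues are $1$ and $\kappa$, the latter with multiplicity $d-1$. Thus

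$$\psi_u(\lambda)\le\lambda\log\big(1+(d-1)\kappa^{1/\lambda}\big).$$

Equality holds at $u\equiv1$. Indeed, by passing to exterior powers, the product of the $k$ largest eigenvalues of $\rho_{1,v}$ is a supremum of polynomials in $v$ with nonnegative coefficients. It is therefore log-convex in $\log v$. It is also symmetric in $v$, so its minimum on $\mathcal U$ is at $v\equiv1$. By majorization, the same is true of $\operatorname{tr}\rho_{1,v}^{1/\lambda}$.

Hence $E(R)=\sup_\lambda(\lambda R-\psi_1(\lambda))$. On $[0,1]$, the derivative of $\psi_1$ increases from $\kappa\log d$ to $R_1$. On $[1,\infty)$ it equals $h_d(\delta)$, where

$$\delta=\frac{(d-1)\kappa^{1/\lambda}}{1+(d-1)\kappa^{1/\lambda}},$$

and it increases from $R_2$ toward $\log d$. On this branch, $\lambda\psi_1'-\psi_1=\delta\log(1/\kappa)$. Concavity of $h_d$ gives $R_1\le R_2$, so $\psi_1$ is convex. The four cases of Corollary 5.3 correspond to maximizers $\lambda=0$, $0<\lambda<1$, $\lambda=1$ and $\lambda>1$.

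For One-Bit measurements, the independent sets are those of size at most two. The choice $c\equiv1/2$ gives $C\le\log2$. A better choice would need some $c(a)=z>1/2$, which forces all other values to be at most $1-z$. Its objective is then at least

$$Q(a)\log\frac1z+(1-Q(a))\log\frac1{1-z}\ge\frac12\log\frac1{z(1-z)}\ge\log2,$$

because $Q(a)\le1/2$. So $C=\log2$. □
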